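# Worst-case Damping of Linear Distributed Algorithms for In-network Resource Allocation with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

Abstract— **An Augmented Lagrangian term has been observed to remove oscillations from a distributed resource allocation algorithm. We determine how far this effect can go for $N$ agents on a fixed connected undirected graph. Our measure is the smallest damping ratio over all strongly convex quadratic costs, with no bounds on the curvatures. For the central solver with penalty $\rho\in(0,1]$ it equals $\rho/2$ for every $N$. We then consider all exact linear time-invariant distributed algorithms whose agents use identical, network-independent gains and exchange states, rather than gradients, through the graph Laplacian. Whatever their order and number of messages, their worst-case damping is $O(N^{-1/2})$ on the complete graph with weights $1/N$. The exponent is sharp: an Augmented Lagrangian algorithm that sends two scalars guarantees $\rho/(60\sqrt N)$ on every connected weighted graph. With one scalar, the best possible order on every graph of bounded weighted degree is $(N\mathcal R)^{-1/2}$, where $\mathcal R$ is the largest effective resistance, and Kia's algorithm attains it.**

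## I. Introduction

In in-network resource allocation, a group of agents must meet a demand at the least total cost while communicating only with their neighbors. Economic dispatch is the standard example. When the solver runs online, its transient is applied to the plant. A lightly damped mode then means repeated ramping of the generators and repeated violation of the demand.

The Laplacian-gradient method [2], [3] has only real modes for quadratic costs, but its agents transmit their gradients. Saddle-point solvers such as [4] avoid this, and they can oscillate. Kia [1] proposed a third-order Augmented Lagrangian algorithm that transmits one scalar state and converges for convex costs; see [5] for an extension. In the six-generator simulation of [1], the augmented term removes the oscillations from both the central and the distributed solver. We ask how much of this benefit can be guaranteed, either by that algorithm or by any linear redesign of it.

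Earlier studies measure transients in other ways. The $\mathcal H_2$ norms of saddle-point solvers are computed in [6]. There, the formula for the augmented solver assumes identical curvatures and shows that augmentation can help or hurt. An optimal control interpretation of augmentation is given in [7], and exact worst-case rates of two gradient tracking methods in [8]. Scaling limits of consensus networks are studied in [9], [10]. The closest mechanism to ours is in [10]: grounding one node of a bounded-degree graph creates an eigenvalue of size $O(1/N)$, even on an expander. In our examples an agent with a nearly linear cost acts like that node. To our knowledge, damping bounds that are uniform over heterogeneous costs have not been obtained before.

The table lists our results for $\rho\in(0,1]$. A *protocol* is a linear algorithm of the form (5) below, here with fixed gains. It is *exact* if it solves every strongly convex quadratic problem on every connected graph.

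| Solver | Scalars sent | Worst-case damping ratio |
|---|---|---|
| Central solver of [1] | — | $\rho/2$ |
| Any exact protocol | any number | $O(N^{-1/2})$ on the complete graph with weights $1/N$ |
| Algorithm (17) with $\varepsilon=1$ | 2 | at least $\rho/(60\sqrt N)$ on every graph |
| Any exact protocol | 1 | $O((N\mathcal R)^{-1/2})$ on every graph of bounded weighted degree |
| Distributed algorithm of [1] | 1 | at least $\rho/(16\sqrt{N(1+\mathcal R)})$ on every graph |

Thus no exact protocol inherits the size-independent guarantee of the central solver. The algorithm of [1] is order-optimal among one-message protocols, but saving a message has a cost. On a path with unit weights, one scalar gives order $1/N$ at best, while two scalars give at least order $1/\sqrt N$.

All these bounds take the worst case over unrestricted curvatures. The hard instance has one nearly linear cost and $N-1$ steep ones. It models a dispatch problem near an optimum at which one unit is marginal and penalty functions hold the others at their limits.

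## II. Notations and Definitions

We write $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th unit vector, $\|\cdot\|$ for the Euclidean norm, $^*$ for the conjugate transpose and $\mathrm i$ for the imaginary unit.

Graphs have $N\ge2$ nodes and are fixed, undirected and connected, with weights $a_{ij}\ge0$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and pseudoinverse $L^\dagger$. Let $p_{ik}$ be the squared $i$th entry of the $k$th vector of an orthonormal eigenbasis, so that $p_{i1}=1/N$ and $\sum_kp_{ik}=1$. The complete graph with weights $1/N$ is $\mathcal K_N$. All its nonzero eigenvalues equal $1$.

The largest effective resistance is $\mathcal R=\max_{i,j}(e_i-e_j)^\top L^\dagger(e_i-e_j)$. If the weighted degrees $L_{ii}$ are at most $\Delta$, then

$$|y_i-y_j|^2\le\mathcal R\,y^*Ly,\qquad \frac1\Delta\le\mathcal R\le4\max_iL^\dagger_{ii}.\tag{1}$$

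The first and last inequalities follow from Cauchy–Schwarz. The middle one is the first with $y=e_i$.

The *damping ratio* of $s\ne0$ is $\zeta(s)=-\operatorname{Re}s/|s|$, and $\zeta(1/s)=\zeta(s)$. A mode with small positive damping ratio makes on the order of $1/\zeta(s)$ oscillations before its amplitude halves. With $\omega=|s|$ and $\zeta=\zeta(s)$, we have

$$\bar s=-2\zeta\omega-s,\qquad 1/\bar s=s/\omega^2,\qquad s/\bar s=-1-2\zeta s/\omega.\tag{2}$$

If $s$ is not real, then $1$ and $s$ are linearly independent over $\mathbb R$, so their coefficients in an identity can be compared.

We use the following standard root-locus fact.

*Lemma 2.1: (Roots near a zero):* Let $\Phi(s)=\gamma s^m(1+\psi(s))$, where $m\ge1$, $\gamma\in\mathbb R\setminus\{0\}$, and $\psi$ is analytic with $|\psi(s)|\le K|s|$ for $|s|<1/K$. For small $\sigma$, the equation $\Phi(s)=\gamma\sigma^m$ has a solution $s=\sigma+O(\sigma^2)$ that is analytic in $\sigma$. Consequently, for small $\eta>0$:

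(i) if $m\ge3$ or $\gamma<0$, then $\Phi(s)=-\eta$ has a small root with positive real part;

(ii) if $m=2$ and $\gamma>0$, then it has a small nonzero root with $|\zeta(s)|=O(\sqrt\eta)$.

The constants in (ii) depend only on $K$ and on a lower bound for $\gamma$.

*Proof:* Invert $s\mapsto s(1+\psi(s))^{1/m}$ near $0$. Choose $\sigma$ with $\gamma\sigma^m=-\eta$, of argument $\pi/m$ if $\gamma>0$ and of argument $0$ if $\gamma<0$. □

## III. Problem Statement

The agents solve

$$\min_{x\in\mathbb R^N}\ \sum\nolimits_if^i(x_i)\quad\text{subject to}\quad\mathbf 1^\top x=\mathsf b.\tag{3}$$

Except in Proposition 6.1, the costs are

$$f^i(x_i)=\tfrac12h_ix_i^2+c_ix_i,\qquad h_i>0.\tag{4}$$

We put $H=\operatorname{diag}(h_i)$ and denote the minimizer by $x^\star$.

A *protocol* $\mathcal P$ of order $n$ consists of real matrices $F,M\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ and $C\in\mathbb R^{1\times n}$. Agent $i$ runs

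$$\dot\xi^i=F\xi^i+B\nabla f^i(x_i)-M\sum\nolimits_ja_{ij}(\xi^i-\xi^j),\qquad x_i=C\xi^i,\tag{5}$$

and needs to transmit $\operatorname{rank}M$ scalars. As in [1], the gradient drives the state but is not itself a message. The class contains the algorithm of [1], and that of [4] without local constraints.

The demand may enter through constant inputs or initial states that do not depend on the costs. By superposition these do not affect the response to $c$. We therefore set them, and $\mathsf b$, to zero.

The protocol is *exact on* a graph $\mathcal G$ if $x(t)\to x^\star$ for all costs (4). It is *exact* if this holds on every graph. Write the Laplace transform of $x$ as $-G(s)c/s$. Exactness on $\mathcal G$ places all poles of the rational matrix $G$ in the open left half-plane. Our object of study is

$$\zeta^\star(\mathcal P,\mathcal G)=\inf\{\zeta(s):\ s\text{ is a pole of }G\text{ for some }h_1,\dots,h_N>0\}\in[0,1].$$

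Only modes that are excited by the costs and visible in $x$ count in this definition.

Let $T_\lambda(s)=-C(sI-F+\lambda M)^{-1}B$, and let $Z_\lambda=1/T_\lambda$ when $T_\lambda\not\equiv0$. Let $T_L$ and $Z_L$ be the matrices that act as $T_\lambda$ and $Z_\lambda$ on the $\lambda$-eigenspace of $L$. Then $G=(I+T_LH)^{-1}T_L$, and, whenever $Z_L$ is defined,

$$G=(H+Z_L)^{-1}.\tag{6}$$

For $H=hI$, the matrix $G$ acts on the $\lambda$-eigenspace as $T_\lambda/(1+hT_\lambda)$. In that case $x^\star=0$ if $c=\mathbf 1$, and $x^\star=-c/h$ if $c\perp\mathbf 1$. Hence exactness on $\mathcal G$ implies

$$T_0(0)=0,\qquad T_{\lambda_k}\text{ has a pole at }0\text{ for }k\ge2.\tag{7}$$

Conditions of this type appear in [11] for discrete-time consensus optimization. The next lemma uses heterogeneous costs to couple the two conditions.

*Lemma 3.1: (Flat and steep costs):* Let $Z$ be a rational $N\times N$ matrix that is analytic at $s_0$. Suppose that its principal minor on a nonempty index set $\mathcal S$ has an isolated zero at $s_0$. Take $h_i=t$ for $i\in\mathcal S$ and $h_i=1/t$ otherwise. Then $s_0$ is a limit of poles of $(H+Z)^{-1}$ as $t\downarrow0$.

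*Proof:* The function $t^{N-|\mathcal S|}\det(H+Z)$ converges to that minor uniformly near $s_0$. Hurwitz's theorem gives zeros converging to $s_0$. At each of them $H+Z$ is analytic and singular, so its inverse has a pole. □

## IV. Damping of the Central Solver

The central Augmented Lagrangian solver of [1] is

$$\dot y=\mathbf 1^\top x-\mathsf b,\qquad\dot x_i=-\nabla f^i(x_i)-\rho(\mathbf 1^\top x-\mathsf b)-y.\tag{8}$$

Its response has the form (6), with $Z_L$ replaced by $Z=sI+(\rho+1/s)\mathbf 1\mathbf 1^\top$. We define its worst-case damping in the same way.

*Proposition 4.1: (Size-independent damping of (8)):* For every $N$ and every $\rho\in(0,1]$, the worst-case damping ratio of (8) over the costs (4) is $\rho/2$.

*Proof:* The zeros of $Z_{11}=s+\rho+1/s$ have damping ratio $\rho/2$, so Lemma 3.1 gives the upper bound.

Real poles are negative, because the equilibrium is unique and $H+Z(s)$ is positive definite for $s>0$. An eigenvector of (8) for a nonreal eigenvalue $s$ can be scaled so that $y=1$. Then

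$$\mathbf 1^\top x=s,\qquad(s+h_i)x_i=-(1+\rho s).$$

Hence $x^*Hx+s\|x\|^2+\bar s+\rho\omega^2=0$. By (2), $\|x\|=1$ and $x^*Hx+\rho\omega^2=2\zeta\omega$.

Suppose that $2\zeta<\rho$. Then $\omega<1$. The smallest curvature $h$ is at most $2\zeta\omega$, and $|x_i|\le1$ for all $i$. Therefore

$$|1+\rho s|^2\le|s+h|^2=\omega^2+h(h-2\zeta\omega)\le\omega^2.$$

On the other hand, $|1+\rho s|^2>1-\rho^2\omega(1-\omega)\ge1-\omega+\omega^2>\omega^2$, a contradiction. □

## V. Limits for Distributed Protocols

We first show that exactness fixes the low-frequency behavior of a protocol. On the complete graph with weights $\lambda/N$ we have $Z_L=Z_\lambda I+(Z_0-Z_\lambda)\mathbf 1\mathbf 1^\top/N$. Its principal minor on $\mathcal S$ is

$$Z_\lambda^{|\mathcal S|-1}\big(\alpha Z_0+(1-\alpha)Z_\lambda\big),\qquad\alpha=|\mathcal S|/N.\tag{9}$$

*Lemma 5.1: (Structure of exact protocols):* Let $\mathcal P$ be exact. If $T_0\equiv0$, then $\zeta^\star(\mathcal P,\mathcal G)=0$ on every graph. Otherwise there are numbers $\kappa>0$ and $\ell_\lambda>0$ such that, as $s\to0$,

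$$Z_0=\kappa/s+O(1),\qquad Z_\lambda=\ell_\lambda s+O(s^2)\quad\text{for each }\lambda>0.\tag{10}$$

*Proof:* If $T_0\equiv0$, then $CB=0$. The function $\Phi(s)=T_{\lambda_2}(1/s)$ therefore vanishes at $0$ to order $m\ge2$, and $m$ is finite by (7). The reciprocals of the roots of $\Phi=-1/h$ are poles of $G$ for $H=hI$. Exactness excludes case (i) of Lemma 2.1. Case (ii), with $h\to\infty$, gives $\zeta^\star=0$.

Now let $T_0\not\equiv0$. By (7), $Z_0$ has a pole and $Z_\lambda$ has a zero at the origin. So $Z_\lambda/Z_0$ vanishes there to order at least two. By (9) with $|\mathcal S|=1$ and Lemma 3.1, the small roots of $Z_\lambda/Z_0=-1/(N-1)$ are limits of poles of $G$. Taking $N$ large again excludes case (i). Thus the pole and the zero are simple, and $\ell_\lambda/\kappa>0$. Finally, for $H=hI$ with $h$ small, $G$ has a pole at $-h/\ell_\lambda+O(h^2)$. Hence $\ell_\lambda>0$. □

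In circuit terms, (10) says that the consensus mode is a capacitor and every other mode is an inductor. One flat cost makes them resonate at a frequency so low that the dissipative terms have little effect.

*Theorem 5.1: (Limit for any number of messages):* Let $\mathcal P$ be exact. There is $K$, depending only on $\mathcal P$, such that

$$\zeta^\star(\mathcal P,\mathcal K_N)\le K/\sqrt N\quad\text{for all }N.$$

Moreover:

(a) Suppose that $T_0\not\equiv0$ and $N$ is large. On $\mathcal K_N$, the costs $h_1=1/N$, $h_2=\dots=h_N=N$, $c=e_1$ give a pole with damping ratio at most $K/\sqrt N$. Although $\|x^\star\|_1\le2$, the accumulated demand violation satisfies $\int_0^\infty|\mathbf 1^\top x|\,dt\ge N^{3/2}/K$.

(b) Suppose that $F+BC-\lambda M$ is invertible for all $\lambda$ in a compact interval $J\subset(0,\infty)$. Then $\zeta^\star(\mathcal P,\mathcal G)\le K_J/\sqrt N$ on every graph with $\lambda_2,\dots,\lambda_N\in J$, where $K_J$ depends only on $\mathcal P$ and $J$.

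*Proof:* By Lemma 5.1 we may assume $T_0\not\equiv0$. Since $\zeta^\star\le1$, we may also assume that $N$ is large. The first claim then follows from (a).

(a) The optimum has $x_1^\star=-\big(1/N+N/(N-1)\big)^{-1}\in(-1,0)$, and its other entries are positive. Hence $\|x^\star\|_1\le2$. The Sherman–Morrison formula gives

$$\frac1{\mathbf 1^\top Ge_1}=\frac1N+Z_1+\frac{Z_0-Z_1}N\Big(1+(N-1)\frac{1/N+Z_1}{N+Z_1}\Big).$$

Put $s=\sigma/\sqrt N$. By (10), uniformly for $\sigma$ in compact subsets of $\mathbb C\setminus\{0\}$,

$$\frac{\sqrt N}{\mathbf 1^\top G(s)e_1}=\ell_1\sigma+\frac\kappa\sigma+O(N^{-1/2}).\tag{11}$$

The main term has a simple zero at $\sigma_0=\mathrm i\sqrt{\kappa/\ell_1}$. By Rouché's theorem, the left side has a zero within $O(N^{-1/2})$ of $\sigma_0$. This gives the required pole.

At $s_0=\sigma_0/\sqrt N$, (11) shows that $|\mathbf 1^\top G(s_0)e_1|$ is at least a constant times $N$. The integral bound follows from $\int_0^\infty|\mathbf 1^\top x|\,dt\ge|\mathbf 1^\top G(s_0)e_1|/|s_0|$.

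(b) Let

$$G_\lambda(s)=\frac1{1+Z_\lambda(s)}=-C(sI-F-BC+\lambda M)^{-1}B.\tag{12}$$

This function is jointly analytic in $(s,\lambda)$ near $\{0\}\times J$, and $G_\lambda(0)=1$. So (10) is uniform on $J$, and $\ell_\lambda$ is continuous and positive there. The entry $[Z_L]_{11}$ vanishes when

$$\sum\nolimits_{k\ge2}p_{1k}Z_{\lambda_k}/Z_0=-1/N.$$

The weights sum to $1-1/N\ge1/2$. Hence the left side satisfies Lemma 2.1(ii) with constants independent of the graph. Lemma 3.1 completes the proof. □

The invertibility condition holds for all $\lambda>0$ for both algorithms of Section VI. Part (b) then covers every family of unit-weight, bounded-degree expanders.

Next we allow the gains to be retuned for each $N$. The normalization $CB=-1$ below says that $\dot x_i=-\nabla f^i(x_i)+\cdots$, as in [1].

*Proposition 5.1: (Bounded gains that depend on $N$):* Fix $n$, $\Gamma$ and $r_0>0$. Let $\mathcal P$ be a protocol of order $n$ that is exact on $\mathcal K_N$, has $CB=-1$, and has all matrix entries bounded by $\Gamma$. Suppose that, for $H=I$ on $\mathcal K_N$, the matrix $G$ has no pole in $|s|<r_0$. Then $\zeta^\star(\mathcal P,\mathcal K_N)\le K/\sqrt N$, where $K$ depends only on $n,\Gamma,r_0$.

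*Proof:* Otherwise there are such pairs $(\mathcal P_k,N_k)$ with $\sqrt{N_k}\,\zeta^\star(\mathcal P_k,\mathcal K_{N_k})\to\infty$. Then $N_k\to\infty$. Pass to a subsequence along which the matrices converge.

The functions $G_0^k$ and $G_1^k$ in (12) converge locally uniformly outside a finite set. They are analytic in $|s|<r_0$, so the maximum principle extends the convergence to that disc. By (7), $G^k_0(0)=0$ and $G^k_1(0)=1$. On a smaller fixed disc and for large $k$, the function $Z_1^k$ is therefore analytic, and

$$\Psi_k=\frac{Z_1^k}{Z_0^k}=\frac{G_0^k(1-G_1^k)}{G_1^k(1-G_0^k)}$$

converges uniformly to the corresponding rational function $\Psi$ of the limiting protocol. All these functions vanish at $0$ to order at least two. Also $\Psi\not\equiv0$, because $CB=-1$ gives $\Psi(\infty)=1$.

Suppose that $\Psi$ falls under case (i) of Lemma 2.1. Fix a small $\eta$ and choose sets $\mathcal S_k$ with $|\mathcal S_k|/(N_k-|\mathcal S_k|)\to\eta$. Hurwitz's theorem, (9) and Lemma 3.1 give $\mathcal P_k$ an unstable pole for large $k$. Here $Z_0^k=Z_1^k/\Psi_k$ is analytic at the root, since $\Psi_k\neq0$ there. This contradicts exactness.

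Hence $\Psi$ falls under case (ii), and so do the $\Psi_k$ for large $k$, with uniform constants. Taking $|\mathcal S_k|=1$ gives $\zeta^\star=O(N_k^{-1/2})$, again a contradiction. □

For protocols that send one scalar, the limit can be located on each graph.

*Theorem 5.2: (Limit for one message):* Let $\mathcal P$ be exact with $\operatorname{rank}M=1$, and let $\Delta>0$. There is $K$, depending only on $\mathcal P$ and $\Delta$, such that

$$\zeta^\star(\mathcal P,\mathcal G)\le K/\sqrt{N\mathcal R}$$

on every graph whose weighted degrees are at most $\Delta$.

*Proof:* By Lemma 5.1 we may assume $T_0\not\equiv0$. Implied constants depend only on $\mathcal P$ and $\Delta$.

*Step 1: a normal form.* Since $M$ has rank one, the determinant and the adjugate of $sI-F+\lambda M$ are affine in $\lambda$. Hence $Z_\lambda=Z_0(1+\lambda\beta)/(1+\lambda\delta)$ for real rational functions $\beta(s)$ and $\delta(s)$. They are distinct, since $Z_\lambda\not\equiv Z_0$.

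For all but at most one $\lambda$, the function $1+\lambda\beta$ does not vanish at the origin. So (10) forces $\delta$ to have a pole of order at least two there. With $W=-1/\delta$,

$$Z_\lambda=Z_0W\,\frac{1+\lambda\beta}{W-\lambda}.\tag{13}$$

The function $Z_0W(1+W\beta)$ is finite and nonzero for small $s\ne0$. Thus, for small $\lambda>0$, the small roots of $W(s)=\lambda$ are zeros of $T_\lambda$. They are limits of roots of $T_\lambda=-1/h$ as $h\to\infty$, and these are poles of $G$ on any graph with eigenvalue $\lambda$. Lemma 2.1, applied to $-W$, now gives

$$-W(s)=\gamma s^2(1+O(s))\ \text{ with }\gamma>0,\qquad\zeta^\star(\mathcal P,\mathcal G)=O(\sqrt{\lambda_2}).\tag{14}$$

By (10), (13) and (14), $1+\lambda\beta(s)\to\lambda\ell_\lambda/(\kappa\gamma)>0$ as $s\to0$, for every $\lambda>0$. So $\beta$ is analytic at $0$, and $\beta_0=\beta(0)\ge0$.

*Step 2: a slow root.* Choose $i$ to maximize $r=L^\dagger_{ii}$, and put $\eta=1/(N(r+\beta_0))$. By (1), $\eta\le4/(N\mathcal R)$ and $r\ge1/(4\Delta)$. It suffices to prove $\zeta^\star=O(\sqrt\eta)$. We may assume that $\eta$ is small and, by (14), that $\lambda_2\ge12\eta$.

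Define

$$g(w)=\sum_k\frac{p_{ik}}{\lambda_k-w}=-\frac1{Nw}+g_1(w),\qquad\tilde\beta=\frac\beta{1+\beta W}=\beta_0+O(s).$$

By (13),

$$[Z_L]_{ii}=-Z_0W(1+\beta W)\big(g(W)+\tilde\beta\big).$$

On the disc $|w-\eta|\le\eta/2$, Lemma 2.1 gives an analytic inverse of $W$,

$$s(w)=\mathrm i\sqrt{w/\gamma}\,\big(1+O(\sqrt\eta)\big).$$

Since $g_1(0)=r$, on this disc we have $|g_1(w)-r|\le r|w|/(\lambda_2-|w|)\le r/7$. Moreover,

$$Nw\big(g(w)+\tilde\beta(s(w))\big)=\frac w\eta-1+\frac w\eta\cdot\frac{g_1(w)-r+\tilde\beta(s(w))-\beta_0}{r+\beta_0}.$$

The last term has modulus at most $3/14+O(\sqrt\eta)<1/2$. By Rouché's theorem there is exactly one zero $w$ in the disc. Because $0<|w|<\lambda_2$, the matrix $Z_L$ is analytic at $s(w)$.

*Step 3: its damping.* At this zero,

$$\frac{|\operatorname{Im}w|}{N|w|^2}\le|\operatorname{Im}w|\sum_k\frac{p_{ik}}{|\lambda_k-w|^2}=|\operatorname{Im}g(w)|=|\operatorname{Im}\tilde\beta(s(w))|=O(\sqrt\eta).$$

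Since $N|w|\le6\Delta$ and $\operatorname{Re}w>0$, we get $\arg w=O(\sqrt\eta)$. Hence $\zeta(s(w))=O(\sqrt\eta)$. Lemma 3.1 with $\mathcal S=\{i\}$ finishes the proof. □

## VI. Augmented Lagrangian Algorithms That Attain the Limits

Let $\bar b\in\mathbb R^N$ satisfy $\mathbf 1^\top\bar b=\mathsf b$, and let $\nabla f(x)$ stack the local gradients. The distributed algorithm of [1], started with $\mathbf 1^\top v(0)=0$, is

$$\dot v=Ly,\qquad\dot y=z-Ly,\qquad\dot x=-\nabla f(x)-\rho z-y,\qquad z=x-\bar b-v.\tag{15}$$

Only $y_i$ is transmitted.

*Theorem 6.1: (Damping of (15)):* For $\rho\in(0,1]$, algorithm (15) is exact, and on every graph

$$\zeta^\star\ge\frac\rho{16\sqrt{N(1+\mathcal R)}}.$$

Since $1+\mathcal R\le(1+\Delta)\mathcal R$, this matches Theorem 5.2 up to a factor depending only on $\rho$ and $\Delta$.

*Proof:* It suffices to bound the eigenvalues of (15) on the invariant subspace $\mathbf 1^\top v=0$. The only equilibrium in this subspace is the one given by the KKT point, so $0$ is not an eigenvalue. An eigenvector for $s\ne0$ satisfies

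$$z=(sI+L)y,\qquad x=z+Ly/s,\qquad(H+sI)x+\rho z+y=0.$$

Thus $y\ne0$. Normalize $\|y\|=1$ and put $q=y^*Ly$. Multiplying the last equation by $x^*$ gives

$$x^*Hx+s\|x\|^2+\rho\|z\|^2+\frac{\rho(sq+\|Ly\|^2)+q}{\bar s}+\bar s+q=0.$$

This is impossible for real $s>0$. For nonreal $s$, (2) gives

$$x^*Hx+\rho\|z\|^2+(1-\rho)q=2\zeta\omega,\tag{16a}$$

$$\omega^2\|x\|^2+\rho\|Ly\|^2+(1-2\rho\zeta\omega)q=\omega^2.\tag{16b}$$

Since $L$ is symmetric, $\|z\|\ge|\operatorname{Im}s|$. So (16a) yields $0<\rho\omega(1-\zeta^2)\le2\zeta$.

Let $\nu=(N(1+\mathcal R))^{-1/2}$, and suppose that $\zeta<\rho\nu/16$. Then $\omega\le\nu/7$ and $2\rho\zeta\omega\le\nu^2/56$. By (16b), $\|x\|\le1$ and $\sqrt q\le\nu/6$. By (1), any two entries of $y$ differ by at most $1/(6\sqrt N)$. Some entry has modulus at least $1/\sqrt N$. After a change of phase, therefore, $\operatorname{Re}y_i\ge5/(6\sqrt N)$ for all $i$. Furthermore,

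$$|h_ix_i+y_i|\le\omega\|x\|+\rho\|z\|\le\omega+\sqrt{2\rho\zeta\omega}\le\frac2{7\sqrt N}\le\frac{|y_i|}2.$$

Hence $|y_i|\le2h_i|x_i|$. Using $\mathbf 1^\top x=s\mathbf 1^\top y$, we obtain

$$4\zeta\omega\ge2x^*Hx\ge\sum_i|x_i||y_i|\ge\frac5{6\sqrt N}|\mathbf 1^\top x|\ge\frac{25}{36}\omega.$$

This contradicts $\zeta<1/16$. □

To remove the dependence on the graph, we drive $v$ by the local residual $z$ in place of $y$:

$$\dot v=Lz,\qquad\dot y=\varepsilon(z-Ly),\qquad\dot x=-\nabla f(x)-\rho z-y,\qquad z=x-\bar b-v.\tag{17}$$

Again $\mathbf 1^\top v(0)=0$. This is a third-order protocol with state $(v_i+\bar b_i,y_i,x_i)$, and it transmits $y_i$ and $z_i$. The case $\varepsilon=1$ needs no knowledge of the network.

Tracking the constraint residual is the idea behind the discrete-time methods [12], [13]. The product $(sI+L)(sI+\varepsilon L)$ that appears below also underlies serial consensus [14]. Our contribution is the damping bound. We first check that the convergence guarantee of [1] is kept.

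*Proposition 6.1: (Convergence of (17) for convex costs):* Let the $f^i$ be convex and differentiable, let (3) have a minimizer, and let $\rho,\varepsilon>0$. Along every trajectory of (17) with $\mathbf 1^\top v(0)=0$, $x(t)$ converges to a minimizer.

*Proof:* The equilibria with $\mathbf 1^\top v=0$ correspond to the KKT points of (3). Let tildes denote deviations from one of them, and let $\Pi=L^\dagger L$. The function

$$V=\tfrac12\Big(\|\tilde x\|^2+\rho\,\tilde v^\top L^\dagger\tilde v+\|\tilde y\|^2/\varepsilon+\|L^\dagger\tilde v-\Pi\tilde y/\varepsilon\|^2\Big)$$

is positive definite on $\mathbf 1^\top\tilde v=0$. The vector in the last norm has derivative $Ly$. Therefore

$$\dot V=-\tilde x^\top\big(\nabla f(x)-\nabla f(x^\star)\big)-\rho\|z\|^2-(1+1/\varepsilon)\,y^\top Ly\le0.$$

Solutions are thus bounded. By monotonicity of $\nabla f$, they are unique in forward time and depend continuously on the initial state. A solution with $z\equiv0$ and $Ly\equiv0$ is constant. By LaSalle's principle, every limit point is an equilibrium. Centering $V$ at one of them shows that the trajectory converges to it, as in the semistability argument of [1]. □

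*Theorem 6.2: (Graph-independent damping of (17)):* For $\rho\in(0,1]$ and $\varepsilon\in[1/N,1]$, algorithm (17) satisfies

$$\zeta^\star\ge\frac\rho{60\sqrt{\varepsilon N}}$$

on every graph, with no restriction on the weights.

*Proof:* By Proposition 6.1 the algorithm is exact, so only nonreal eigenvalues $s$ matter. An eigenvector satisfies

$$z=\Big(\frac s\varepsilon I+L\Big)y,\qquad x=z+Lz/s,\qquad(H+sI)x+\rho z+y=0.\tag{18}$$

Thus $y\neq0$, and we normalize $\|y\|=1$. The first two equations give

$$s^2y=\varepsilon sx-(1+\varepsilon)sLy-\varepsilon L^2y.\tag{19}$$

With $q=y^*Ly$, they also give

$$x^*z=\|z\|^2+z^*Lz/\bar s,\qquad x^*y=\bar s/\varepsilon+(1+1/\varepsilon)q+\|Ly\|^2/\bar s.$$

Multiplying the last equation of (18) by $x^*$ and using (2), we get

$$\varepsilon x^*Hx+\varepsilon\rho\|z\|^2+(1+\varepsilon)q=2\zeta\omega,\tag{20a}$$

$$\|x\|^2+\big(\rho z^*Lz+\|Ly\|^2\big)/\omega^2=1/\varepsilon.\tag{20b}$$

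In particular, $\|x\|\le1/\sqrt\varepsilon$ and $\|Ly\|\le\omega/\sqrt\varepsilon$. Since $\|z\|\ge|\operatorname{Im}s|/\varepsilon$, we also have $0<\rho\omega(1-\zeta^2)\le2\varepsilon\zeta$.

Suppose that $\zeta<\rho/(60\sqrt{\varepsilon N})$. Then $\omega\le\sqrt\varepsilon/(24\sqrt N)$. Let $\Omega=\{i:|y_i|>1/(4\sqrt N)\}$. For $i\in\Omega$, (18) gives

$$|h_ix_i+y_i|\le\omega\|x\|+\|Ly\|+\frac\omega\varepsilon|y_i|\le\frac1{12\sqrt N}+\frac{|y_i|}{24}\le\frac{|y_i|}2.$$

Hence $|y_i|\le2h_i|x_i|$ on $\Omega$. Put $d_i=\varepsilon|x_i|/|y_i|$ for $i\in\Omega$, and put $\mu=4\zeta$. By (20a),

$$q+\sum_{i\in\Omega}d_i|y_i|^2\le q+2\varepsilon x^*Hx\le\mu\omega.$$

Lemma A.1 in the Appendix now supplies a vector $u$, supported on $\Omega$, such that

$$\|u-y\|\le\frac{1+\sqrt\mu}2,\qquad u^*Lu+\sum_{i\in\Omega}d_i|u_i|^2\le\mu\omega,\qquad\|Lu\|\le\omega\Big(\frac{\sqrt\mu}2+\mu\sqrt N\Big).\tag{21}$$

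By Cauchy–Schwarz,

$$\varepsilon|u^*x|+|u^*Ly|\le\sum_{i\in\Omega}d_i|u_i||y_i|+|u^*Ly|\le\mu\omega.$$

Multiply (19) by $u^*$, take moduli and divide by $\omega^2$. This yields

$$\frac{1-\sqrt\mu}2\le|u^*y|\le2\mu+\frac{\varepsilon\|Lu\|\|Ly\|}{\omega^2}\le2\mu+\frac{\sqrt\mu}2+\mu\sqrt{\varepsilon N}.$$

But $\mu\le\mu\sqrt{\varepsilon N}<1/15$. So $1/2\le1/\sqrt{15}+1/5<0.46$, a contradiction. □

With $\varepsilon=1$, Theorem 6.2 shows that the exponent in Theorem 5.1 cannot be improved by any choice of graphs.

With $\varepsilon=1/N$, the damping ratio is at least $\rho/60$ and the gains remain bounded. The price is speed: for $H=I$ the consensus mode has characteristic polynomial $s^2+(1+\rho)s+1/N$, which has a root of order $1/N$. Thus the hypothesis on slow poles in Proposition 5.1 cannot be dropped.

## VII. An Example

For algorithm (15),

$$Z_\lambda=s+\frac{s(\rho s+\rho\lambda+1)}{s^2+\lambda s+\lambda},\qquad\frac{Z_1}{Z_0}=(2+\rho)s^2\Big(1-\frac{(1+\rho)^2}{2+\rho}s+O(s^2)\Big).$$

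Consider $\mathcal K_N$ in the limit of one flat cost and $N-1$ steep costs. The slow poles solve $Z_1/Z_0=-1/(N-1)$. As $N\to\infty$, their damping ratio is

$$\frac{(1+\rho)^2}{2(2+\rho)^{3/2}}\cdot\frac{1+o(1)}{\sqrt N}.$$

This is about $0.18/\sqrt N$ without augmentation. It is about $0.28/\sqrt N$ at the value $\rho=0.5$ simulated in [1]. At that value the central solver guarantees $0.25$ for every $N$.

## VIII. Conclusions

For quadratic costs with unrestricted curvatures, augmentation gives the central solver a damping ratio independent of the number of agents. No exact protocol of the form (5) with fixed gains has this property. The best guarantee over all connected graphs is of order $N^{-1/2}$, and two transmitted scalars achieve it. With one scalar and bounded weighted degrees, the best order is $(N\mathcal R)^{-1/2}$ on each graph, and the algorithm of [1] achieves it.

We have not optimized the constants or their dependence on $\rho$. Our limits do not address nonlinear or adaptive algorithms, or curvatures confined to a fixed interval. For two or more messages, the optimal order on each individual graph remains open.

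## Appendix

*Complementary part to the proof of Theorem 6.2*

The difficulty is to bound $\|Lu\|$ without any bound on the weights. We do so through the $\ell^1$ norm of the flow out of $\Omega$, using the classical ground-state (Picone) identity for graphs; see, e.g., [15].

*Lemma A.1: (A test vector):* Let $y\in\mathbb C^N$ with $\|y\|=1$, and put $\theta=1/(4\sqrt N)$ and $\Omega=\{i:|y_i|>\theta\}$. Let $\omega,\mu>0$ and $d_i\ge0$ satisfy $y^*Ly+\sum_{i\in\Omega}d_i|y_i|^2\le\mu\omega$. Then there is a vector $u$, supported on $\Omega$, that satisfies (21).

*Proof:* The set $\Omega$ is nonempty. Identify vectors on $\Omega$ with their extensions by zero. Let $Q=L_{\Omega\Omega}+\operatorname{diag}(d_i)$, where $L_{\Omega\Omega}$ is the principal submatrix of $L$. For $i\in\Omega$, put

$$\hat y_i=y_i\max\{0,\,1-2\theta/|y_i|\},\qquad t_i=|y_i|-\theta.$$

Both vectors are obtained from $y$ by applying, entry by entry, a 1-Lipschitz map that fixes $0$. Hence $\hat y^*Q\hat y\le\mu\omega$ and $t^\top Qt\le\mu\omega$. In addition,

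$$\|\hat y-y\|\le2\theta\sqrt N=\frac12,\qquad|\hat y_i|=\max\{0,t_i-\theta\}\le\frac{t_i^2}{4\theta}=\sqrt N\,t_i^2.$$

Define $u=\omega(\omega I+Q)^{-1}\hat y$. The spectral theorem, with the inequality $a^2/(\omega+a)^2\le a/(4\omega)$ for $a\ge0$, gives

$$u^*Qu\le\mu\omega,\qquad\|u-\hat y\|\le\sqrt\mu/2.$$

These prove the first two bounds in (21).

For the third, write $Lu=\omega(\hat y-u)-m$. Here $m_i=d_iu_i$ for $i\in\Omega$, and $m_j=\sum_{i\in\Omega}a_{ij}u_i$ for $j\notin\Omega$. Since $(Q\mathbf 1)_i=d_i+\sum_{j\notin\Omega}a_{ij}\geq0$, we have

$$\|m\|\le\|m\|_1\le(Q\mathbf 1)^\top|u|,$$

where the modulus is taken entrywise.

The matrix $\omega I+Q$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Let $\phi=\omega(\omega I+Q)^{-1}\mathbf 1$. Then $\mathbf 1-\phi=(\omega I+Q)^{-1}Q\mathbf 1$, so $0<\phi_i\le1$. Also $Q\phi=\omega(\mathbf 1-\phi)$. Consequently,

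$$(Q\mathbf 1)^\top|u|\le\omega(\mathbf 1-\phi)^\top|\hat y|\le\sqrt N\sum_{i\in\Omega}\frac{(Q\phi)_i}{\phi_i}\,t_i^2.$$

Expanding both sides verifies the ground-state identity

$$t^\top Qt-\sum_{i\in\Omega}\frac{(Q\phi)_i}{\phi_i}\,t_i^2=\sum_{\substack{i,j\in\Omega\\i<j}}a_{ij}\phi_i\phi_j\Big(\frac{t_i}{\phi_i}-\frac{t_j}{\phi_j}\Big)^2\ge0.$$

Thus $\|m\|\le\sqrt N\mu\omega$, and $\|Lu\|\le\omega\sqrt\mu/2+\sqrt N\mu\omega$. □
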